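# How Much Can a Metric on the Positives Gain? Exact F-Measure Guarantees for Nearest Neighbors with Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When positives are rare, a nearest neighbor classifier can be helped by contracting the distances to the positive examples only. The algorithm **MLFP** of Viola *et al.* does so with a Mahalanobis matrix whose eigenvalues are at most one. We ask what F-Measure such a classifier can guarantee, with a fixed number $k$ of neighbors and a large sample, when the best possible F-Measure is $F^*$. We answer exactly, over all distributions with a density. For $k=3$, a suitable contraction always reaches $(F^*)^{3/2}$, whereas the Euclidean rule can fall to the order of $(F^*)^3$. For odd $k$, the sharp exponents are $1+2/(k+1)$ and $(k+3)/2$, so that more neighbors improve the first guarantee and damage the second. The eigenvalue constraint makes the shape of the matrix asymptotically irrelevant. Without it, a rank-one matrix can come arbitrarily close to $F^*$ where all constrained matrices fail, but no matrix improves the worst-case exponent or its leading constant. Finally, the triplet objective of **MLFP** can miss the whole gain, which a one-dimensional validation step recovers.

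## 1 Introduction

In fraud detection or medical screening, even the most suspicious regions of the feature space may contain mostly negatives. Classifiers are then compared by their F-Measure, and its best achievable value $F^*$ can be small. Viola *et al.* [2020] handle this setting with a *one-sided metric*. A query is compared to the negatives with the Euclidean distance, and to the positives with a Mahalanobis distance whose matrix satisfies $\lambda_{\max}(\mathbf M)\le 1$. Their algorithm **MLFP** learns $\mathbf M$ from triplets, and it improves the average F-Measure of the 3-nearest neighbor (3NN) rule in their experiments.

Their analysis treats false positives and false negatives separately, and does not compare the result with $F^*$. This leaves a natural question: *how much of $F^*$ can a one-sided metric guarantee, and does it take a matrix to obtain it?* Our answer has three parts.

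(i) We determine the best guarantee exactly, for every $k$ and $F^*$. Table 1 shows its behavior on hard problems. From three neighbors on, the contraction changes the exponent.

(ii) Under the eigenvalue constraint, the best matrix is asymptotically no better than the best multiple of the identity, for every distribution with a density. Without the constraint it can be far better, but the last column of Table 1 is unchanged.

(iii) In the worst case, the **MLFP** objective does no better than the Euclidean column. Tuning one scalar on held-out data attains the last column.

| Rule | Euclidean distance | Best one-sided metric |
|---|---|---|
| 1NN | $(F^*)^2$ | $2\,(F^*)^2$ |
| 3NN, majority | $\frac{81}{16}(F^*)^3$ | $\sqrt{27/2}\,(F^*)^{3/2}$ |
| 5NN, majority | $\frac{320}{27}(F^*)^4$ | $2^{5/3}(F^*)^{4/3}$ |
| 3NN, unanimity | $\frac{32}{27}(F^*)^4$ | $2^{5/3}(F^*)^{4/3}$ |

Table 1: Worst-case limiting F-Measure, up to a factor $1+o(1)$ as $F^*\to0$.

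Section 2 reviews earlier work. Section 3 defines the classifier and finds its limit, and Section 4 states the guarantees. Section 5 draws the consequences for learning algorithms. All proofs are in the Supplementary Material.

## 2 Related Work

Cover and Hart [1967] bound the limiting error rate of the 1NN rule in terms of the Bayes error. For the majority vote, the limiting error does not increase along odd $k$ [Devroye *et al.*, 1996]. It is also unaffected by an invertible linear map applied to both classes, so that such a map acts only on the finite-sample terms [Noh *et al.*, 2010]. Our guarantees are analogues of the Cover–Hart inequality for the F-Measure and for class-dependent metrics.

The idea that scaling the distances to one class compensates for its sample size goes back to Brown and Koplowitz [1979]. It was used for imbalanced data by Barandela *et al.* [2003]. Our Lemma 1 is the routine matrix version of this idea. Viola *et al.* [2019] tune a scalar contraction for the F-Measure in their method $\gamma k$**NN**, and show that it trades false negatives for false positives. Viola *et al.* [2020] replace the scalar by a matrix and study the stability of its triplet loss. Neither paper bounds the F-Measure in terms of $F^*$.

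The classifier attaining $F^*$ is a threshold rule [Zhao *et al.*, 2013; Lipton *et al.*, 2014]. Khim *et al.* [2020] and Singh and Khim [2022] analyze weighted or thresholded $k$NN rules for measures that include the F-Measure. Hang *et al.* [2021] and Aghbalou *et al.* [2023] treat the balanced error, and Garg *et al.* [2022] study a rule that searches until it has met a prescribed number of positives. These works obtain consistency or rates by letting the number of neighbors grow. To our knowledge, the worst-case F-Measure at fixed $k$, the regime in which **MLFP** is used, has not been determined before.

## 3 One-Sided Metrics for Imbalanced Data

The sample $S$ consists of $m$ *i.i.d.* examples from a distribution $\mathcal D$ on $\mathbb R^q\times\{-1,+1\}$, of which $m_+$ are positive and $m_-$ negative. **Throughout, $\mathcal D$ has a density:** $\mathbb P[\mathbf x\in A,\,y=\pm1]=\int_A f_\pm$. We assume $\alpha=\int f_+\in(0,1)$, and no smoothness.

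### 3.1 Problem Formulation

For a classifier $h:\mathbb R^q\to\{0,1\}$, let $TP=\int f_+h$ and $FP=\int f_-h$. Its Jaccard index and its F-Measure are

$$J(h)=\frac{TP}{\alpha+FP},\qquad F(h)=\frac{2J(h)}{1+J(h)}.$$

The two are equivalent, and $J$ gives shorter formulas. We write $\theta=\sup_hJ(h)$, so that $F^*=2\theta/(1+\theta)$.

**Definition 1.** *The profile of $\mathcal D$ is the law $\nu$ of $Z=f_-(\mathbf x)/f_+(\mathbf x)$, where $\mathbf x$ is drawn from the positive class.*

Thus $Z$ is the local number of negatives per positive, and $\mathbb E Z<\infty$. Since $J(h)\ge t$ is equivalent to $\int(f_+-tf_-)h\ge t\alpha$, an optimal classifier is $\mathbb 1_{\{f_+>\theta f_-\}}$, and $\theta$ is the unique solution of

$$\mathbb E[1-\theta Z]_+=\theta. \tag{1}$$

Fix integers $a,b\ge1$ and let $k=a+b-1$. For a positive semidefinite matrix $\mathbf M$, let $d_{\mathbf M}(\mathbf x,\mathbf x')^2=(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')$. Let $D_{\mathbf M}(\mathbf x)$ be the $a$-th smallest $d_{\mathbf M}$-distance from $\mathbf x$ to the positives of $S$. Let $R(\mathbf x)$ be the $b$-th smallest Euclidean distance to the negatives. We study

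$$h_{\mathbf M}(\mathbf x)=\mathbb 1_{\{D_{\mathbf M}(\mathbf x)\le R(\mathbf x)\}}.$$

Up to ties, this rule predicts positive when at least $a$ of the $k$ nearest neighbors are positive. The majority vote is $a=b$, and unanimity is $b=1$. The matrices allowed by **MLFP** form the set $\mathcal M=\{\mathbf M:0\preceq\mathbf M\preceq\mathbf I\}$.

### 3.2 On the Role of the Determinant

Let $\Gamma_a,\Gamma_b$ be independent standard Gamma variables with shapes $a$ and $b$. Define

$$G(u)=\mathbb P[\Gamma_a\le u\Gamma_b],\qquad w(\mathbf M)=(\det\mathbf M)^{-1/2},\qquad J(w,\nu)=\frac{\mathbb E\,G(w/Z)}{1+\mathbb E\,ZG(w/Z)},$$

with $G(\infty)=1$. The function $J(\cdot,\nu)$ is continuous on $(0,\infty]$. We set $J_{\rm opt}(\nu)=\max_{1\le w\le\infty}J(w,\nu)$.

**Theorem 1.** *The following limits hold in probability as $m\to\infty$.*

*(i) For every $1\le W<\infty$, the supremum of $|J(h_{\mathbf M})-J(w(\mathbf M),\nu)|$ over $\{\mathbf M\in\mathcal M: w(\mathbf M)\le W\}$ tends to $0$.*

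*(ii) Both $\sup_{\mathbf M\in\mathcal M}J(h_{\mathbf M})$ and $\sup_{0<\gamma\le1}J(h_{\gamma^2\mathbf I})$ tend to $J_{\rm opt}(\nu)$.*

The suprema are taken after $S$ is drawn. The theorem therefore covers every way of learning $\mathbf M\in\mathcal M$, even with knowledge of $\mathcal D$. The one remaining parameter has a unimodal effect.

**Proposition 1.** *For every profile $\nu$, the function $w\mapsto J(w,\nu)$ is quasi-concave on $(0,\infty]$.*

## 4 Theoretical Analysis

We now fix $\theta\in(0,1)$ and look for the worst distribution with this optimal index.

### 4.1 The Exact Guarantee

Let $u(z)=[1-\theta z]_+-\theta$, which changes sign at $z_0=(1-\theta)/\theta$. For $0<z_1<z_0<z_2$, exactly one law $\nu_{z_1,z_2}$ on $\{z_1,z_2\}$ satisfies (1). It gives $z_1$ the mass $-u(z_2)/(u(z_1)-u(z_2))$. Define

$$\Psi(w,\theta)=\inf_{0<z_1<z_0<z_2}J(w,\nu_{z_1,z_2}),\qquad \Psi^*(\theta)=\max_{1\le w\le\infty}\Psi(w,\theta).$$

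**Theorem 2.** *In every dimension $q$, the infima over all distributions with optimal index $\theta$ are*

$$\inf_{\mathcal D}J(w,\nu)=\Psi(w,\theta)\qquad\text{and}\qquad\inf_{\mathcal D}J_{\rm opt}(\nu)=\Psi^*(\theta).$$

Hence $\Psi(1,\theta)$ is the exact guarantee of the Euclidean rule, and $\Psi^*(\theta)$ is that of the best matrix in $\mathcal M$. A determinant chosen from $\theta$ alone guarantees as much as a matrix fitted to the whole distribution.

### 4.2 Explicit Rates

With $0^0=1$, let

$$C=\binom ka,\qquad\kappa_a=\frac{(a+1)^{a+1}}{a^a},\qquad\beta_a=\frac{(a-1)^{a-1}}{a^a},\qquad c_a=\Big(\frac{\kappa_a}{\beta_a}\Big)^{1/a}.$$

We have $c_1=4$, $c_2=\sqrt{27}$ and $c_a^a\le e^2(a+1)^2$, so $c_a\le6$ for all $a$.

**Theorem 3.** *Let $a\ge b$.*

*(i) For all $\theta\in(0,1)$,*

$$\tfrac14\,\theta^{1+1/a}\le\Psi(1/\theta,\theta)\le\Psi^*(\theta)\le c_a\,\theta^{1+1/a}.$$

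*Moreover, some two-point profile $\nu_\theta$ on $(0,\infty)$ satisfies (1) and $J(w,\nu_\theta)\le c_a\theta^{1+1/a}$ for all $w>0$.*

*(ii) As $\theta\to0$, $\Psi^*(\theta)\sim c_a\,\theta^{1+1/a}$.*

*(iii) If $a\ge2$, then $\Psi(1,\theta)\sim C\kappa_a\,\theta^{a+1}$ as $\theta\to0$.*

By (i), securing a constant fraction of $F^*$ takes on the order of $\log(1/F^*)$ neighbors, and this many suffice. For the two smallest majority votes, there are simple bounds valid at every $F^*$.

**Theorem 4.** *(i) For $k=1$ and $1\le w\le1/\theta$,*

$$\Psi(w,\theta)=\frac{4\theta^2w}{(1+w)(1+\theta w)^2-4\theta^2w^2}.$$

*In particular, the worst-case limiting F-Measure of the Euclidean 1NN rule is exactly $(F^*)^2$.*

*(ii) For the 3NN majority vote and any $\mathbf M\in\mathcal M$ with $\det\mathbf M=(F^*)^2$, the limiting F-Measure is at least $(F^*)^{3/2}$.*

### 4.3 Guarantees Without the Constraint

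Viola *et al.* [2020] also run **MLFP** without the eigenvalue constraint. The ellipsoid around a query can then keep a volume of order $1/m$ while stretching across the whole space. The limit no longer depends on the profile alone.

**Theorem 5.** *Let $\nu$ be a finitely supported law on $(0,\infty)$ satisfying (1), and let $\varepsilon>0$.*

*(i) If $q\ge2$, there are a distribution with profile $\nu$ and diagonal rank-one matrices $\mathbf M_m$ such that $\mathbb P[J(h_{\mathbf M_m})\ge\theta-\varepsilon]\to1$.*

*(ii) For every $q\ge1$, there is a distribution with profile $\nu$ such that*

$$\mathbb P\Big[\sup_{\mathbf M\succeq0}J(h_{\mathbf M})\le\sup_{w>0}J(w,\nu)+\varepsilon\Big]\to1.$$

Apply this to the profile $\nu_\theta$ of Theorem 3. Part (i) gives a problem on which a rank-one matrix is nearly optimal, while all of $\mathcal M$ is limited to $c_a\theta^{1+1/a}$. The constraint can thus cost an arbitrarily large factor. Part (ii) gives a problem on which no matrix at all exceeds $c_a\theta^{1+1/a}+\varepsilon$. The exponent and the constant in Theorem 3(ii) are therefore optimal among all one-sided Mahalanobis metrics.

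The construction for (ii) places the detectable positives on thin concentric shells. A short ellipsoid does no better than a ball of the same volume. A long one, whatever its direction, averages the shells with the negatives between them.

## 5 Consequences for Learning Algorithms

Write $\mathbf p,\mathbf p'$ for positives and $\mathbf n,\mathbf n'$ for negatives of $S$. After collecting the class weights, the **MLFP** problem reads

$$\min_{\mathbf M\in\mathcal M}\ \frac{m_+^2m_-^2}{m^4}\big(\bar\ell_{\rm FN}(\mathbf M)+\bar\ell_{\rm FP}(\mathbf M)\big)+\mu\|\mathbf M-\mathbf I\|_{\mathcal F}^2, \tag{2}$$

where $\bar\ell_{\rm FN}$ and $\bar\ell_{\rm FP}$ are the respective averages, over all triplets, of

$$[1-c+d_{\mathbf M}(\mathbf p,\mathbf p')^2-\|\mathbf p-\mathbf n\|^2]_+\quad\text{and}\quad[1-c+\|\mathbf n-\mathbf n'\|^2-d_{\mathbf M}(\mathbf n,\mathbf p)^2]_+.$$

**Proposition 2.** *Every finitely supported law on $(0,\infty)$ is the profile of a distribution on which, with probability tending to $1$, $\mathbf I$ is the unique solution of (2) for all $c\in[0,1]$ and $\mu\ge0$.*

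However its hyper-parameters are tuned in these ranges, **MLFP** thus guarantees at most $\Psi(1,\theta)$. The scalar search of $\gamma k$**NN**, run on held-out data, attains the optimal guarantee $\Psi^*(\theta)$ without knowing $\theta$.

**Proposition 3.** *Let $\hat\gamma\in(0,1]$ maximize the empirical F-Measure of $h_{\gamma^2\mathbf I}$ on an independent sample from $\mathcal D$ whose size tends to infinity with $m$. Then $J(h_{\hat\gamma^2\mathbf I})\to J_{\rm opt}(\nu)$ in probability.*

One could instead keep the Euclidean distance and lower the number of positive votes required, as class-weighted voting does. This takes many more neighbors.

**Proposition 4.** *For all $k$ and $\theta\le1/4$, there is a distribution with optimal index $\theta$ on which the Euclidean rule has limiting index at most $\max(8\theta^2,4k^2\theta^3)$ for every threshold $a\in\{1,\dots,k\}$.*

To match the guarantee of three neighbors with a one-sided metric, class-weighted voting needs $\Omega((F^*)^{-3/4})$ neighbors.

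## 6 Conclusion

We have determined the F-Measure that a one-sided metric can guarantee. With three neighbors, it lowers the exponent of $F^*$ from $3$ to $3/2$. The determinant accounts for the whole gain, and no matrix gives a better exponent.

These results are limits for a fixed distribution with a density. They do not contradict the gains of **MLFP** on small datasets, where the shape of $\mathbf M$ may well matter. Two directions remain open. The first is to quantify this finite-sample effect. The second is to treat data lying on pieces of different dimensions, which a single contraction reweights unequally.

## References

A. Aghbalou, F. Portier, and A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

R. Barandela, J. S. Sánchez, V. García, and E. Rangel. Strategies for learning in class imbalance problems. *Pattern Recognition*, 36(3), 2003.

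T. A. Brown and J. Koplowitz. The weighted nearest neighbor rule for class dependent sample sizes. *IEEE Transactions on Information Theory*, 25(5), 1979.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1), 1967.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

A. Garg, A. K. Ghosh, and S. Sarkar. Nearest neighbor classification based on imbalanced data: a statistical approach. arXiv:2206.10866, 2022.

H. Hang, Y. Cai, H. Yang, and Z. Lin. Under-bagging nearest neighbors for imbalanced classification. arXiv:2109.00531, 2021.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

J. Khim, Z. Xu, and S. Singh. Multiclass classification via class-weighted nearest neighbors. arXiv:2004.04715, 2020.

Z. C. Lipton, C. Elkan, and B. Narayanaswamy. Thresholding classifiers to maximize F1 score. arXiv:1402.1892, 2014.

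C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Y.-K. Noh, B.-T. Zhang, and D. D. Lee. Generative local metric learning for nearest neighbor classification. In *NIPS*, 2010.

S. Singh and J. Khim. Optimal binary classification beyond accuracy. In *NeurIPS*, 2022.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

R. Viola, R. Emonet, A. Habrard, G. Metzler, S. Riou, and M. Sebban. An adjusted nearest neighbor algorithm maximizing the F-Measure from imbalanced data. arXiv:1909.00693, 2019.

R. Viola, R. Emonet, A. Habrard, G. Metzler, and M. Sebban. Learning from few positives: a provably accurate metric learning algorithm to deal with imbalanced data. In *IJCAI*, 2020.

M.-J. Zhao, N. Edakunni, A. Pocock, and G. Brown. Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. *Journal of Machine Learning Research*, 14, 2013.

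---

# Supplementary Material

## A Notations and Preliminary Results

We write $|A|$ for the volume of a set, $v_q$ for the volume of the unit ball, and $o_P(1)$ for a term tending to $0$ in probability. We use two classical results.

**Bounded differences** [McDiarmid, 1989]. If a function $U$ of $n$ independent variables changes by at most $\delta$ when one variable is changed, then $\mathbb P[|U-\mathbb EU|\ge s]\le2\exp(-2s^2/(n\delta^2))$.

**Minimax theorem** [Sion, 1958]. Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $g(x,y)$ is separately continuous, quasi-concave in $x$ and quasi-convex in $y$, then $\max_x\inf_yg=\inf_y\max_xg$.

Since $\Gamma_a/(\Gamma_a+\Gamma_b)$ has a Beta law, $G(s)$ is the probability that a Binomial$(k,s/(1+s))$ variable is at least $a$. Hence

$$G'(s)=\frac{aCs^{a-1}}{(1+s)^{k+1}},\qquad\frac{Cs^a}{(1+s)^k}\le G(s)\le Cs^a. \tag{3}$$

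Also, $G(s)/s^a=\int_0^1aC\tau^{a-1}(1+s\tau)^{-k-1}d\tau$ is nonincreasing in $s$. Finally, by the definition of $J(w,\nu)$,

$$J(w,\nu)-t\quad\text{has the sign of}\quad\mathbb E\big[G(w/Z)(1-tZ)\big]-t. \tag{4}$$

## B The Limit of the Classifier

**Lemma 1.** *For a fixed positive definite $\mathbf M$ with $w=w(\mathbf M)$, in probability,*

$$TP(h_{\mathbf M})\to\alpha\,\mathbb EG(w/Z)\qquad\text{and}\qquad FP(h_{\mathbf M})\to\alpha\,\mathbb EZG(w/Z).$$

*Proof.* Let $\mathbf x$ be a Lebesgue point of $f_+$ and $f_-$ at which they do not both vanish. The event $mv_qD_{\mathbf M}(\mathbf x)^q\le s$ says that at least $a$ positives lie in an ellipsoid centered at $\mathbf x$, of fixed shape and volume $ws/m$. The event $mv_qR(\mathbf x)^q\le s'$ says that at least $b$ negatives lie in a ball of volume $s'/m$. The expected counts tend to $wsf_+(\mathbf x)$ and $s'f_-(\mathbf x)$.

For two distinct such points and large $m$, the four sets involved are disjoint in $\mathbb R^q\times\{-1,+1\}$. Their counts thus converge to independent Poisson variables. It follows that

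$$\big(mv_qD_{\mathbf M}(\mathbf x)^q,\ mv_qR(\mathbf x)^q\big)\to\Big(\frac{\Gamma_a}{wf_+(\mathbf x)},\ \frac{\Gamma_b}{f_-(\mathbf x)}\Big)$$

in law on $[0,\infty]^2$, with independent limits at the two points. The two coordinates of the limit are almost surely different. So $\mathbb Eh_{\mathbf M}(\mathbf x)\to G(wf_+(\mathbf x)/f_-(\mathbf x))$, and the covariance of the two predictions tends to $0$. By dominated convergence, the means of $\int f_\pm h_{\mathbf M}$ tend to the stated values and their variances tend to $0$. □

*Proof of Theorem 1.* (i) If $\mathbf M\in\mathcal M$ and $w(\mathbf M)\le W$, then $\lambda_{\min}(\mathbf M)\ge\det\mathbf M\ge W^{-2}$. These matrices form a compact set of positive definite matrices. For any $\delta>0$, this set is covered by finitely many brackets $\{\mathbf M:\mathbf M_0/(1+\delta)\preceq\mathbf M\preceq(1+\delta)\mathbf M_0\}$ with $\mathbf M_0$ in the set.

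If $\mathbf M\preceq\mathbf M'$, then $h_{\mathbf M}\ge h_{\mathbf M'}$. So on each bracket, $TP$ and $FP$ lie between their values at the two endpoints, to which Lemma 1 applies. The limits are uniformly continuous in $w$ on compact subsets of $(0,\infty)$. Letting $\delta\to0$ gives the uniform convergence of $TP$, $FP$ and $J$.

(ii) By (i) and the continuity of $J(\cdot,\nu)$, both suprema are at least $J_{\rm opt}(\nu)-o_P(1)$. For the upper bound, (i) handles the matrices with $w(\mathbf M)\le W$. Let $\mathbf M\in\mathcal M$ have $w(\mathbf M)>W$, possibly infinite. The segment from $\mathbf M$ to $\mathbf I$ contains a matrix $\mathbf M'\succeq\mathbf M$ with $w(\mathbf M')=W$. Hence, uniformly in such $\mathbf M$,

$$J(h_{\mathbf M})\le\frac{\alpha}{\alpha+FP(h_{\mathbf M'})}\le\frac1{1+\mathbb EZG(W/Z)}+o_P(1).$$

As $W\to\infty$, the last fraction tends to $J(\infty,\nu)\le J_{\rm opt}(\nu)$. □

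*Proof of Proposition 1.* This is a variation-diminishing argument in the sense of Karlin [1968]. Fix $t>0$ and let $A(w)=\mathbb E[G(w/Z)(1-tZ)]$. By (3),

$$A'(w)=\frac{aCw^{a-1}}{(w+1/t)^{k+1}}\ \mathbb E\Big[Z^b(1-tZ)\Big(\frac{w+1/t}{w+Z}\Big)^{k+1}\Big].$$

Differentiation under the expectation is valid because $b\le k$ makes the integrand bounded, locally uniformly in $w$. The inner ratio decreases in $w$ when $1-tZ>0$ and increases when $1-tZ<0$. So the expectation is nonincreasing in $w$, and $A'$ can change sign only from positive to negative. Therefore $\{w:A(w)\ge t\}$ is an interval. By (4), this set is $\{w:J(w,\nu)\ge t\}$. □

## C F-Measure Guarantees

*Proof of Theorem 2.* Let $t=\Psi(w,\theta)$ and $\varphi(z)=G(w/z)(1-tz)-t$. Applying (4) to $\nu_{z_1,z_2}$ gives

$$\frac{\varphi(z_1)}{u(z_1)}\ge\frac{\varphi(z_2)}{u(z_2)}\qquad\text{for all }0<z_1<z_0<z_2.$$

Some real $\lambda$ thus separates the two families of ratios. Then $\varphi\ge\lambda u$ on $[0,\infty)$, the points $0$ and $z_0$ following by continuity. Every profile satisfying (1) has $\mathbb Eu(Z)=0$. So $\mathbb E\varphi(Z)\ge0$, that is, $J(w,\nu)\ge\Psi(w,\theta)$.

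Conversely, let $Y$ be the convex set of finitely supported laws $\sum_ip_i\delta_{z_i}$ on $(0,\infty)$ that satisfy (1). Each is a profile: take $f_+\propto p_i$ and $f_-=z_if_+$ on disjoint cubes of equal volume. Since $Y$ contains every $\nu_{z_1,z_2}$, the first identity follows, and $\inf_YJ(w,\cdot)=\Psi(w,\theta)$.

Parametrize $w\in[1,\infty]$ by $1/w\in[0,1]$. Give the finitely supported signed measures the weakest topology that makes the integral of every function continuous. The map $J(w,\cdot)$ is a ratio of a linear function to a positive affine one, so it is continuous and quasi-convex on $Y$. By Proposition 1 and the minimax theorem,

$$\inf_{\nu\in Y}J_{\rm opt}(\nu)=\max_w\inf_{\nu\in Y}J(w,\nu)=\Psi^*(\theta).$$

The first identity gives $J_{\rm opt}\ge\Psi^*(\theta)$ for all other profiles. □

*Proof of Theorem 3.* We have $\sup_{s>0}(s-1)/s^a=\beta_a$, attained at $s=a/(a-1)$ when $a\ge2$. By (3), for all $z$,

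$$G(w/z)(1-tz)\ge-C\beta_a(tw)^a. \tag{5}$$

**Lower bound in (i).** Take $w=1/\theta$ and $t=\theta^{1+1/a}/4$. Since $a\ge b$, we have $G(1)\ge1/2$ and $C\le\binom{2a-1}{a}\le4^{a-1}$. For $z<1/\theta$, $G(w/z)(1-tz)\ge(1-\theta z)/2$. For other $z$, (5) gives the lower bound $-\theta/4$. By (1), the expectation in (4) is at least $\theta/2-\theta/4\ge t$.

**Upper bound in (i).** Let $t=c_a\theta^{1+1/a}$. By (1) and (4), $J(w,\nu)\le\theta$ always holds, so we may assume $t<\theta$. Then $\theta<c_a^{-a}\le(a+1)^{-2}$. Let $\nu_\theta$ put

$$\text{mass }p=(a+1)\theta<1\text{ on }z_1=\frac a{(a+1)\theta},\qquad\text{mass }1-p\text{ on }z_2=\frac st,$$

where $s=a/(a-1)$ if $a\ge2$, and $s=1/t$ if $a=1$. Since $z_2>1/\theta$, (1) holds. A direct computation gives $(tz_1)^a=p/\beta_a$, and in particular $tz_1\ge p$.

Let $g=G(w/z_1)$. The monotonicity noted after (3) gives $G(w/z_2)\ge g\,(z_1/z_2)^a=gp/(\beta_as^a)$. Hence

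$$\mathbb E[G(w/Z)(1-tZ)]\le p(1-p)\,g\,\Big(1-\frac{s-1}{\beta_as^a}\Big).$$

The right side is $0$ if $a\ge2$, and at most $1/s=t$ if $a=1$. By (4), $J(w,\nu_\theta)\le t$ for all $w$.

**Parts (ii) and (iii).** Let $\Lambda(s)=C\kappa_as^a(1+\sqrt s)^{-k}$. We claim that, if $\kappa_as^{a/2}\le1$,

$$G(s/y)\ge\Lambda(s)(1-y)\qquad\text{for }0\le y<1.$$

For $y\ge\sqrt s$, this follows from (3) and $y^a(1-y)\le1/\kappa_a$. For $y<\sqrt s$, it follows from $G(s/y)\ge G(\sqrt s)\ge\Lambda(s)$.

Take $w=s/\theta$ and $0<t<\theta$. For $z<1/\theta$, use the claim with $y=\theta z$, together with $1-tz\ge1-t/\theta$. For other $z$, use (5). By (1) and (4), $\Psi(w,\theta)\ge t$ as soon as

$$(\theta-t)\Lambda(s)\ge t+C\beta_a(tw)^a. \tag{6}$$

Fix $\varepsilon\in(0,1)$. For (ii), take $t=(1-\varepsilon)c_a\theta^{1+1/a}$ and a fixed small $s$ with $(1+\sqrt s)^{-k}>(1-\varepsilon)^a$. Divided by $\theta$, the two sides of (6) tend to $\Lambda(s)$ and $(1-\varepsilon)^aC\kappa_as^a$. So (6) holds for small $\theta$, with $w\ge1$. The matching upper bound is in (i).

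For (iii), take $s=\theta$ and $t=(1-\varepsilon)C\kappa_a\theta^{a+1}$. The left side of (6) is equivalent to $C\kappa_a\theta^{a+1}$. The right side is equivalent to $t$ because $a\ge2$. So (6) holds for small $\theta$. For the upper bound, keep $p$ and $z_1$ as above and let $z_2\to\infty$. Since $J(1,\nu)\le\mathbb EG(1/Z)$, we obtain $\Psi(1,\theta)\le pG(1/z_1)\le C\kappa_a\theta^{a+1}$. □

*Proof of Theorem 4.* As in Theorem 2, a lower bound $t$ follows from any inequality $\varphi\ge\lambda u$, where $\varphi(z)=G(w/z)(1-tz)-t$.

(i) Here $G(w/z)=w/(w+z)$. Let $t$ be the stated fraction and $\lambda=t(1+w)/\theta$. Then

$$\varphi(z)-\lambda u(z)=\frac{w(1+tw)}{w+z}-\lambda[1-\theta z]_+.$$

The maximum of $(w+z)(1-\theta z)$ is $(1+\theta w)^2/(4\theta)$, reached at $z^*=(1-\theta w)/(2\theta)\in[0,z_0)$. By the choice of $t$, $\lambda$ times this maximum equals $w(1+tw)$. So $\varphi\ge\lambda u$. Conversely,

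$$\lim_{z_2\to\infty}J(w,\nu_{z_1,z_2})=\frac{\theta w}{(1+w)(w+z_1)(1-\theta z_1)-\theta w^2},$$

which tends to $t$ as $z_1\to z^*$. For $w=1$, we get $2t/(1+t)=4\theta^2/(1+\theta)^2=(F^*)^2$.

(ii) Write $F^*=r^2$. Then $w=r^{-2}$ and $\theta=r^2/(2-r^2)$, and the target index is $t=r^3/(2-r^3)$. With $y=r^2z$, we have $g:=G(w/z)=(1+3y)/(1+y)^3$. The inequality $(2-r^3)\varphi\ge(r+\frac38)(2-r^2)u$, which suffices, reads

$$g\,(2-r^3-ry)+\tfrac38r^2\ge(r+\tfrac38)\,[2-r^2-y]_+. \tag{7}$$

The left side is nonnegative, because with $v=1+y$ we have $g\,[ry+r^3-2]_+\le3[rv-2]_+/v^2\le3r^2/8$. It remains to prove (7) without the positive part.

Let $d=1-r\in[0,1]$, and let $T$ be $8(1+y)^3$ times the difference of the two sides. Then

$$T=(1+y)^3(4d+6d^2+3y)-8y^2(3+y)\big(1-y+d(3+y)-3d^2+d^3\big).$$

Using $d^3\le d^2$ and expanding,

$$T\ge(4d+6d^2)+(3+12d+18d^2)y-(15+60d-66d^2)y^2+(25-44d+22d^2)y^3+(11-8d)y^4.$$

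Apply $1\ge3y-\frac94y^2$ to the first term and $y^4\ge\frac43y^3-\frac49y^2$ to the last. After rounding the coefficient of $y^2$ down, we get $T\ge y(A_0-A_1y+A_2y^2)$, where

$$A_0=3+24d+36d^2,\qquad A_1=20+66d-52d^2,\qquad A_2=\tfrac13(119-164d+66d^2).$$

Now

$$4A_0A_2-A_1^2=76+512d-1548d^2+1104d^3+464d^4.$$

This is positive, since $512d+1104d^3\ge1500d^2$ and $76+464d^4>300d^2$ by the AM–GM inequality. As $A_0>0$, the quadratic in $y$ is positive, and $T\ge0$. □

## D Guarantees Without the Constraint

Write $\nu=\sum_ip_i\delta_{z_i}$ with all $p_i>0$.

*Proof of Theorem 5(i).* Let $\alpha=1/(1+\mathbb EZ)$. Take disjoint intervals $I_i$ of lengths $\ell_i$. Let $Q_i$ be the product of $I_i$ with a cube of $\mathbb R^{q-1}$, chosen so that $|Q_i|=\alpha p_iz_i$. Set $f_-=1$ and $f_+=1/z_i$ on $Q_i$, and zero elsewhere. This distribution has profile $\nu$, whatever the $\ell_i$.

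Let $\mathbf M_m=\mathrm{diag}(m^{2-2/q},0,\dots,0)$. The marginal of $f_+$ on the first coordinate equals $\alpha p_i/\ell_i$ on $I_i$. For $\mathbf x$ interior to $Q_i$, the Poisson argument of Lemma 1 gives

$$m^{1/q}\big(D_{\mathbf M_m}(\mathbf x),R(\mathbf x)\big)\to\Big(\frac{\ell_i\Gamma_a}{2\alpha p_i},\ (\Gamma_b/v_q)^{1/q}\Big)$$

in law, with independent limits at points whose first coordinates differ. Let $\pi_i$ be the probability that the first limit is at most the second. As in Lemma 1,

$$J(h_{\mathbf M_m})\to\frac{\sum_ip_i\pi_i}{1+\sum_ip_iz_i\pi_i}$$

in probability. We have $\pi_i\to1$ as $\ell_i\to0$, and $\pi_i\to0$ as $\ell_i\to\infty$. Choose $\ell_i$ small when $z_i<1/\theta$, and large otherwise. By (1), the limit is then as close to $\theta$ as desired. □

For part (ii), we need sets that are evenly spread along all lines at once. The next lemma uses van der Corput's argument for a quadratic phase [Stein, 1993, Chapter VIII].

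**Lemma 2.** *Let $Q\subset[0,1]^q$ be a cube, $s\in[0,1]$, $N\ge1$ and $A=\{\mathbf x\in Q:\mathrm{frac}(N\|\mathbf x\|^2)<s\}$. If $g:Q\to[0,1]$ is measurable and $B$-Lipschitz along all lines of some direction, then*

$$\Big|\int_Q(\mathbb 1_A-s)\,g\Big|\le C_q(1+B)N^{-1/2},$$

*where $C_q$ depends only on $q$.*

*Proof.* The periodic function $\mathbb 1_{\{\mathrm{frac}(\cdot)<s\}}-s$ has mean zero, so it has a primitive $\chi$ with $|\chi|\le1$. Parametrize a line of the given direction as $\mathbf x_0+\tau\mathbf e$, with $\|\mathbf e\|=1$ and $\mathbf x_0\perp\mathbf e$. It meets $Q$ in an interval of length at most $\sqrt q$, on which $\|\mathbf x\|^2=\|\mathbf x_0\|^2+\tau^2$.

The part $|\tau|\le N^{-1/2}$ contributes at most $2N^{-1/2}$. On each of the at most two remaining intervals, the integrand is

$$\frac{g}{2N\tau}\cdot\frac{d}{d\tau}\chi\big(N\|\mathbf x_0\|^2+N\tau^2\big).$$

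The first factor is bounded by $\frac12N^{-1/2}$ and has total variation at most $\frac12(1+B\sqrt q)N^{-1/2}$. Integrating by parts bounds the whole line integral by $(5+B\sqrt q)N^{-1/2}$. Fubini's theorem concludes. □

*Proof of Theorem 5(ii).* Let $t=\sup_{w>0}J(w,\nu)>0$ and $\xi_i=p_i(1-tz_i)$. By (4),

$$\sum_i\xi_i\,G(w/z_i)\le t\qquad\text{for all }w>0. \tag{8}$$

Call an index $i$ *rich* if $\xi_i>0$, and *poor* otherwise.

**Step 1: the distribution.** Take disjoint cubes $Q_i$ of equal volume $v$ in $\Omega=[0,1]^q$. Fix $\rho>0$ so small that $\sigma_i:=\rho p_iz_i/v<1$ and $\sigma_i/z_i\le t$ for all $i$. We define sets $A_i\subset Q_i$ of volume $\sigma_iv$.

- For poor $i$, $A_i$ is a cube.
- For rich $i$, $A_i$ is the set of Lemma 2, with $s=s_i$ chosen by continuity to give this volume. The frequency $N$ is fixed in Step 4.

Let $\alpha=\rho/(1+\rho)$. Set $f_-=1-\alpha$ on $\Omega$ and $f_+=(1-\alpha)/z_i$ on $A_i$, both being zero elsewhere. Then $\int_{A_i}f_+=\alpha p_i$, so the profile is $\nu$.

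For $g:\Omega\to[0,1]$, define

$$L(g)=\frac1\alpha\int(f_+-tf_-)g=\frac1\rho\int_\Omega\Big(\sum_i\frac{\mathbb 1_{A_i}}{z_i}-t\Big)g.$$

If $L(h)\le t+\varepsilon$, then $J(h)\le t+\varepsilon$. Let $\langle g\rangle_i$ be the average of $g$ over $A_i$. Discarding nonpositive terms gives two bounds, the second of which uses $\sigma_i/z_i\le t$:

$$L(g)\le\sum_i\xi_i\langle g\rangle_i, \tag{9}$$

$$L(g)\le\sum_{i\text{ rich}}\frac1{\rho z_i}\int_{Q_i}(\mathbb 1_{A_i}-\sigma_i)\,g. \tag{10}$$

We condition on the labels and write $n=m_-$. Almost surely $m_+/n\to\rho$. The positives and the negatives are then independent samples, and the negatives are uniform on $\Omega$.

Suppose $\lambda_{\max}(\mathbf M)>n^4$. Since $R\le\sqrt q$ on $\Omega$, the set $\{h_{\mathbf M}=1\}\cap\Omega$ lies in $m_+$ slabs of width $2\sqrt q\,n^{-2}$. So $L(h_{\mathbf M})=O(1/n)$ uniformly over such matrices. From now on, $\lambda_{\max}(\mathbf M)\le n^4$.

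Any set of such matrices contains a net of mesh $n^{-4}/q$ in operator norm, whose size is polynomial in $n$. If $\mathbf M$ is within this distance of $\mathbf M_0$, then

$$|D_{\mathbf M}-D_{\mathbf M_0}|\le n^{-2}\quad\text{on }\Omega. \tag{11}$$

**Step 2: averaging over the negatives.** Let $V=(\Gamma_b/v_q)^{1/q}$ be independent of the sample. The function $H(s)=\mathbb P[V\ge s]$ is Lipschitz on $\mathbb R$. Put $g_{\mathbf M}=H(n^{1/q}D_{\mathbf M})$. We show that

$$\sup_{\mathbf M}|L(h_{\mathbf M})-L(g_{\mathbf M})|=o_P(1). \tag{12}$$

For $\mathbf x$ interior to $\Omega$, $n^{1/q}R(\mathbf x)\to V$ in law. Let $\bar R=\min(R,n^{-3/(4q)})$. Then $|\{R\ne\bar R\}\cap\Omega|=o_P(1)$. Since $H$ is continuous, $\mathbb P[n^{1/q}\bar R(\mathbf x)\ge s]\to H(s)$ uniformly in $s$.

Let $\psi\ge0$ be bounded and $\zeta$ be any measurable function, and consider $U=\int_\Omega\psi\,\mathbb 1_{\{\zeta\le\bar R\}}$. By dominated convergence, $\mathbb EU=\int_\Omega\psi\,H(n^{1/q}\zeta)+o(1)$ uniformly in $\zeta$. Moving one negative changes $\bar R$ only on two balls of volume $v_qn^{-3/4}$. By bounded differences, a fixed deviation of $U$ from its mean has probability at most $2e^{-c'\sqrt n}$, with $c'>0$ independent of $\zeta$.

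Condition on the positives, and take a union bound over $\zeta=D_{\mathbf M_0}\pm n^{-2}$ with $\mathbf M_0$ in the net. By (11), the corresponding indicators bracket $\mathbb 1_{\{D_{\mathbf M}\le\bar R\}}$, and $H(n^{1/q}\zeta)$ is within $O(1/n)$ of $g_{\mathbf M}$. Taking for $\psi$ the positive and negative parts of $(f_+-tf_-)/\alpha$ proves (12).

**Step 3: short ellipsoids.** Let $\eta=\varepsilon/(4+4\sum_i|\xi_i|)$. Choose in turn:

- $W\ge1$ such that $G(W/z_i)\ge1-\eta$ for all $i$;
- $\delta>0$ such that the $\delta$-neighborhood of $\partial Q_i$ (rich $i$) or of $\partial A_i$ (poor $i$) has volume at most $\eta\sigma_iv$;
- $K\ge1$ such that $\mathbb P[V>K\delta]\le\eta$.

None of these depends on $N$. In this step, $\lambda_{\min}(\mathbf M)\ge K^2n^{-2/q}$.

Assume first that $w=w(\mathbf M)\le W$. Then $\mathbb Eg_{\mathbf M}(\mathbf x)$ is the probability that at least $a$ positives lie in the ellipsoid $\{d_{\mathbf M}(\mathbf x,\cdot)\le Vn^{-1/q}\}$. This ellipsoid has volume $w\Gamma_b/n$, and lies within distance $V/K$ of $\mathbf x$.

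Let $\mathbf x\in A_i$ be outside the $\delta$-neighborhood above, and let $V\le K\delta$. The ellipsoid then lies in $Q_i$ if $i$ is rich, and in $A_i$ if $i$ is poor. A given positive falls in it with probability at most $w\Gamma_b/(n\rho z_i)$, with equality if $i$ is poor. The binomial law with this parameter and $m_+$ trials approaches the Poisson law of mean $w\Gamma_b/z_i$, uniformly for $w\le W$ and $V\le K\delta$. Averaged over $\Gamma_b$, that Poisson variable is at least $a$ with probability $G(w/z_i)$. The excluded values of $\mathbf x$ and of $V$ each cost at most $\eta$. So, uniformly in $\mathbf M$,

$$\begin{aligned}\mathbb E\langle g_{\mathbf M}\rangle_i&\le G(w/z_i)+2\eta+o(1)&&\text{for rich }i,\\ \mathbb E\langle g_{\mathbf M}\rangle_i&\ge G(w/z_i)-2\eta-o(1)&&\text{for poor }i.\end{aligned} \tag{13}$$

If moving a positive from $\mathbf p$ to $\mathbf p'$ lowers $D_{\mathbf M}(\mathbf x)$, then the new value is at least $d_{\mathbf M}(\mathbf x,\mathbf p')$. By symmetry, the move changes $g_{\mathbf M}(\mathbf x)$ by at most

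$$H\big(n^{1/q}d_{\mathbf M}(\mathbf x,\mathbf p)\big)+H\big(n^{1/q}d_{\mathbf M}(\mathbf x,\mathbf p')\big).$$

The integral of this over $\mathbb R^q$ is $2bw/n\le2bW/n$. We apply bounded differences on a net of the present class of matrices, and then (11). This shows that (13) holds uniformly without the expectations, with $o_P(1)$ in place of $o(1)$.

Now assume $w(\mathbf M)>W$. Take $s>1$ such that $\mathbf M'=s\mathbf M$ has $w(\mathbf M')=W$. Then $\lambda_{\max}(\mathbf M')\le\det\mathbf M'/\lambda_{\min}(\mathbf M')^{q-1}\le n^2$, so $\mathbf M'$ is in the class just treated. For poor $i$, we use $g_{\mathbf M}\ge g_{\mathbf M'}$. For rich $i$, we use $g_{\mathbf M}\le1\le G(W/z_i)+\eta$. The same bounds therefore hold with $W$ in place of $w$.

By (8) and (9), $L(g_{\mathbf M})\le t+\varepsilon/2+o_P(1)$ uniformly over all the matrices of this step.

**Step 4: long ellipsoids.** Suppose $\lambda_{\min}(\mathbf M)<K^2n^{-2/q}$. Along a corresponding eigenvector, $D_{\mathbf M}$ is $Kn^{-1/q}$-Lipschitz. So $g_{\mathbf M}$ is $K\,\mathrm{Lip}(H)$-Lipschitz in that direction, for every sample.

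Lemma 2 with $g=1$ gives $|s_i-\sigma_i|=O(N^{-1/2})$. Lemma 2 with $g=g_{\mathbf M}$ and (10) then give $L(g_{\mathbf M})=O(N^{-1/2})$, with a constant independent of $n$, $\mathbf M$ and the sample. Fix $N$ so that this is at most $\varepsilon/2$.

Together with (12), Steps 3 and 4 give $\sup_{\mathbf M\succeq0}L(h_{\mathbf M})\le t+\varepsilon/2+o_P(1)$, which proves the theorem. □

## E Learning Algorithms

*Proof of Proposition 2.* Let $\delta=1/(16q)$, and let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis. Realize the profile on small cubes inside the ball $B(\mathbf 0,\delta)$. Add negatives uniformly on the $2q$ balls $B(\pm\mathbf e_j,\delta)$, so that each carries a fraction $1/(3q)$ of the negative class, and renormalize. The profile is unchanged. With probability tending to $1$, each of these balls contains at least $m_-/(4q)$ negatives.

On this event, let $\mathbf M\in\mathcal M$ differ from $\mathbf I$, and put $\Delta=\mathbf I-\mathbf M\succeq0$. Any two positives are within distance $2\delta$, so

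$$\bar\ell_{\rm FN}(\mathbf M)\ge\bar\ell_{\rm FN}(\mathbf I)-4\delta^2\,\mathrm{tr}\,\Delta.$$

No term of $\bar\ell_{\rm FP}$ decreases when $\mathbf I$ is replaced by $\mathbf M$. If $\mathbf n\in B(\mathbf e_j,\delta)$ and $\mathbf n'\in B(-\mathbf e_j,\delta)$, then $\|\mathbf n-\mathbf n'\|\ge\|\mathbf n-\mathbf p\|$. Since $c\le1$, the hinge is already active at $\mathbf I$. As $\|\mathbf n-\mathbf p-\mathbf e_j\|\le2\delta$, the term increases by

$$(\mathbf n-\mathbf p)^T\Delta(\mathbf n-\mathbf p)\ge\tfrac12\Delta_{jj}-4\delta^2\,\mathrm{tr}\,\Delta.$$

For each $j$, such triplets form a fraction at least $1/(16q^2)$ of the total. So $\bar\ell_{\rm FN}+\bar\ell_{\rm FP}$ increases by at least

$$\Big(\frac{1/2-4q\delta^2}{16q^2}-4\delta^2\Big)\mathrm{tr}\,\Delta\ge\frac{15}{1024\,q^2}\,\mathrm{tr}\,\Delta>0.$$

The regularizer is also minimal at $\mathbf I$. □

*Proof of Proposition 3.* Given $S$, the sets $\{h_{\gamma^2\mathbf I}=1\}$ are nested, so they have VC dimension at most one. The empirical values of $TP$ and $FP$ on the validation sample therefore converge uniformly in $\gamma$, at a rate that does not depend on $S$ [Devroye *et al.*, 1996, Chapter 12]. The empirical positive rate tends to $\alpha>0$, so the empirical index also converges uniformly. Hence $J(h_{\hat\gamma^2\mathbf I})=\sup_\gamma J(h_{\gamma^2\mathbf I})-o_P(1)$, and Theorem 1(ii) concludes. □

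*Proof of Proposition 4.* Put mass $2\theta\le1/2$ on $z_1=1/(2\theta)$ and the rest on $z_2>1/\theta$, so that (1) holds. Let $z_2\to\infty$.

For $a=1$, (3) gives $G(1/z_1)\le2k\theta$ and $z_2G(1/z_2)\to k$. The limit of $J(1,\nu)$ is thus at most $4k\theta^2/(1+k/2)<8\theta^2$.

For $a\ge2$, a union bound over pairs of neighbors gives $G(s)\le\binom k2s^2$. The limit is thus at most $2\theta\binom k2(2\theta)^2<4k^2\theta^3$.

Both inequalities are strict, so one large finite $z_2$ works for all $k$ thresholds. □
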